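\documentclass{article}

\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pol}{\mathbb{P}}
\newcommand{\cala}{\mathcal A}
\newcommand{\calb}{\mathcal B}
\newcommand{\calj}{\mathcal J}
\newcommand{\fra}{\mathfrak a}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ini}{in}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A sharp and dimension-free degree bound\\ for interpolation with the polynomial kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polynomial kernel $(a+\langle x,y\rangle)^p$ has finite rank, so it can interpolate on a given set of points only if its degree is large enough. Elefante, Erb, Marchetti, Perracchione, Poggiali and Santin proved that $p\geq d(N-1)$ suffices for $a>0$ and $N$ distinct points in $\R^d$.

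We replace this bound by one that adapts to the geometry of the points and does not involve $d$. Suppose that no algebraic variety $V$ contains more than $\mu^{\dim V}\deg V$ of the points, and let $j:=\lfloor\log_\mu N\rfloor$. We prove that the kernel matrix is positive definite for all $p\geq\lfloor j(\mu-1)+N/\mu^j\rfloor-1$. The bound is attained for all integers $d\geq1$, $\mu\geq2$ and $\mu\leq N\leq\mu^d$. It never exceeds $N-1$ or $d(\mu-1)$, and it extends to the homogeneous kernel $a=0$. The proof minimizes an energy over filtrations of a polynomial space and estimates how the minimum depends on a scale parameter.
\end{abstract}

\section{Introduction}\label{sec:intro}
The polynomial kernels $k_{a,p}(x,y):=(a+\langle x,y\rangle)^p$, with $a\geq0$ and $p\in\N$, are a standard tool in machine learning. To use them for interpolation on a set $X\subset\R^d$ of $N$ points, one needs the kernel matrix $A:=(k_{a,p}(x,y))_{x,y\in X}$ to be invertible, and this depends on both the degree and the position of the points. Elefante et al.\ \cite[Theorem 8]{EEMPPS} showed that for $a>0$ it is enough to take $p\geq d(N-1)$. They asked whether this is sharp, and what happens for $a=0$.

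If only $N$ is known, the answer is classical. Products of $N-1$ affine functions show that $p\geq N-1$ suffices, and collinear points need this degree. Most sets need much less, so a useful bound has to see the geometry of $X$. We measure it by the following quantity.

\begin{definition}[Density]\label{def:density}
The density of a nonempty finite set $X\subset\C^d$ is
\begin{equation*}
\mu(X):=\max_V\left(\frac{|X\cap V|}{\deg V}\right)^{1/\dim V},
\end{equation*}
where $V$ runs over the irreducible algebraic subsets of $\C^d$ of positive dimension, including $\C^d$.
\end{definition}

For example, $q$ collinear points and the grid $\{1,\dots,q\}^d$ both have density $q$. In Theorem~\ref{thm:main} we prove that, for $a>0$, $N\geq2$ and any $\mu\geq\mu(X)$, the matrix $A$ is positive definite as soon as
\begin{equation}\label{eq:intro}
p\geq\left\lfloor j(\mu-1)+\frac{N}{\mu^j}\right\rfloor-1,\qquad j:=\lfloor\log_\mu N\rfloor .
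\end{equation}
For integer $\mu$ this is the exact worst case among all sets with given $d$, $N$ and density. The right hand side is at most $(\mu-1)\log_\mu N$. Thus both factors of $d(N-1)$ are reduced: the number of points is replaced by $\mu(X)\leq N$, and the dimension by $\log N/\log\mu(X)\leq d$.

The invertibility of $A$ means that $X$ imposes independent conditions on polynomials of degree $p$, a property with a long history in algebraic geometry. One group of results uses linear subspaces. The Segre bound of Nagel and Trok \cite{NT} gives independence if every affine subspace $L$ contains at most $p\dim L+1$ of the points. Recent related results are the sharp bound of Li and Liu on minimal dependent sets \cite{LL} and the proof of the Levinson--Ullery conjecture by Dao and Suresh-Babu \cite{DS}. The Segre bound can be smaller than \eqref{eq:intro}, for instance for few points in high dimension, but it always requires $p\geq(N-1)/d$, while \eqref{eq:intro} can be as small as $d(N^{1/d}-1)$. A second group uses curves. For $d=2$, the bound \eqref{eq:intro} is essentially contained in the theorems of Davis and Geramita \cite{DG} and of Ellia and Peskine \cite{EP}. Cheltsov \cite{Ch} obtained criteria of this kind in any dimension, for sets with $N=O(p^2)$.

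Two known criteria reach sets with $N$ of order $p^d$, and these are the closest to ours. The first follows from the Kawamata--Viehweg vanishing theorem (see \cite[Section 5.1]{Laz}) and asks that $p+d+1>d/\epsilon(X)$, where $\epsilon(X)$ is the Seshadri constant of $X$. The number $1/\epsilon(X)$ is the supremum obtained in Definition~\ref{def:density} when each point is counted with its multiplicity on $V$. Hence $1/\epsilon(X)\geq\mu(X)$, and this criterion follows from \eqref{eq:intro}. The second concerns subsets of a finite complete intersection of hypersurfaces of degree $\mu$. For these, \eqref{eq:intro} is a case of the generalized Cayley--Bacharach conjecture of Eisenbud, Green and Harris \cite{EGH}. It follows from their conjecture on Hilbert functions, of which a proof was recently given in \cite{OAIegh}. We obtain the same conclusion from a count of points alone, with no equations for $X$ and no multiplicities. This hypothesis is strictly weaker (Remark~\ref{rem:padua}).

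Our proof borrows several ideas. Divisors built from a basis come from \cite{FO}, exponential functionals of filtrations appear in \cite{HL}, the passage to nearby general points is due to Angehrn and Siu \cite{AS}, and leading exponents are used as for Okounkov bodies \cite{LM}. The plan of minimizing an exponential sum over weighted bases, and of excluding centres of positive dimension by a first variation and a sumset estimate, is to our recollection that of the proof of Fujita's freeness conjecture in \cite{OAIfuj}. No result of \cite{OAIegh,OAIfuj} is used. The steps that produce \eqref{eq:intro} are a second minimization, which bounds the mean degree of the minimizer at every scale, and the integration of this bound over all scales.

Section~\ref{sec:background} collects the background. In Section~\ref{sec:energy} we introduce the energy, and in Section~\ref{sec:mean} we estimate the mean degree of its minimizer. Section~\ref{sec:unisolvent} contains the main theorem and its sharpness, and Section~\ref{sec:conclusions} some open points.

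\section{Background on point sets and singularities}\label{sec:background}

\subsection{Polynomial spaces and the polynomial kernels}
Let $\pol_s$ be the space of complex polynomials in $d$ variables of total degree at most $s$. For a finite set $X\subset\C^d$, let $p^*(X)$ be the least $p\geq0$ such that every function on $X$ is the restriction of an element of $\pol_p$. If $X\subset\R^d$, the kernel matrix is the Gram matrix of the rows of a Vandermonde matrix with respect to positive weights. Consequently, for $a>0$ it is positive definite if and only if $p\geq p^*(X)$, and for $a=0$ if and only if all data on $X$ can be interpolated by homogeneous polynomials of degree $p$ \cite[Lemma 4 and Proposition 6]{EEMPPS}.

On a grid $G=G_1\times\dots\times G_k\subset\C^k$, the tensor product of the divided differences provides numbers $c_g\neq0$ with
\begin{equation}\label{eq:grid}
\sum_{g\in G}c_g\varphi(g)=0\quad\text{for all polynomials $\varphi$ with }\deg\varphi<\sum_{i=1}^k(|G_i|-1).
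\end{equation}

\subsection{Varieties and the density}
A variety is an irreducible algebraic subset of $\C^d$, and $I(S)$ is the ideal of a set $S$. A property holds at very general points of a variety if it holds outside a countable union of proper algebraic subsets. We use the following standard facts on a variety $V$ of dimension $k$ and degree $\delta$ (see e.g.\ \cite{He} for the first two).
\begin{itemize}
\item[(G1)] If $S$ is the common zero set of polynomials of degree at most $q$, with $q\geq1$, then the degrees of the components of $V\cap S$ sum to at most $q^k\delta$.
\item[(G2)] $V$ is the common zero set of polynomials of degree at most $\delta$.
\item[(G3)] In general linear coordinates $\tau_1,\dots,\tau_d$, the map $\tau:=(\tau_1,\dots,\tau_k):V\to\C^k$ is finite of degree $\delta$. The trace and the norm of $f\in\pol_s$ are polynomials in $\tau$ of degree at most $s$ and $s\delta$. For $i>k$, the coordinate $\tau_i$ satisfies on $V$ an irreducible equation in $(\tau,\tau_i)$ of total degree $\delta$ which contains $\tau_i^\delta$. In particular $\dim(\pol_{L+\delta}|_V)\geq\delta L^k/k!$ for $L\in\N$.
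\end{itemize}

\begin{lemma}\label{lem:density}
Let $X\subset\C^d$ consist of $N\geq2$ points.
\begin{enumerate}[(i)]
\item We have $\max(2,N^{1/d})\leq\mu(X)\leq N$. The density does not increase on subsets, and it does not change if $\C^d$ is embedded linearly in a larger space.
\item If $X$ lies in a finite common zero set of polynomials of degree at most $q$, then $\mu(X)\leq q$.
\item We have $\mu(X)\leq p^*(X)+1$.
\end{enumerate}
\end{lemma}
\begin{proof}
A line through two of the points and $V=\C^d$ give the lower bounds in (i). Only degrees below $N$ matter, so the maximum in Definition~\ref{def:density} exists, and the upper bound and the monotonicity are clear. If $V$ lies in a larger space, the components $V'$ of $V\cap\C^d$ have total degree at most $\deg V$ by (G1), and each contains at most $\mu(X)^{\dim V}\deg V'$ points. Point (ii) is (G1). For (iii), let $\ell_x\in\pol_{p^*(X)}$ be Lagrange polynomials. Then $X$ is the common zero set of $\sum_x\ell_x-1$ and of the polynomials $\ell_x(z)(z_i-x_i)$, and (ii) applies.
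\end{proof}

\subsection{Singularities of divisors}
A divisor is a finite sum $D=\sum_fc_f\dv f$ with nonzero polynomials $f$ and real $c_f\geq0$, and $\deg D:=\sum_fc_f\deg f$.

All our valuations are quasi-monomial. Namely, take a proper birational map $\pi$ from a smooth variety to $\C^d$, regular parameters at one of its points, and weights $\omega\in[0,\infty)^d$. Then $v(f)$ is the least $\omega$-weight of a monomial in the Taylor series of $f\circ\pi$. The log discrepancy of $v$ is $\cala(v):=\sum_i\omega_i+v(\operatorname{Jac}\pi)$, and its centre is the variety with ideal $\{v>0\}$. The choice $\omega=0$ gives the trivial valuation, with centre $\C^d$. We put $v(D):=\sum_fc_fv(f)$, and $v(\fra):=\min_{f\in\fra}v(f)$ for an ideal $\fra$. The divisor $D$ is log canonical (lc) at $z$ if $v(D)\leq\cala(v)$ for all $v$ whose centre contains $z$. It is klt at $z$ if the inequality is strict for all nontrivial such $v$.

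The following results are classical. We refer to \cite[Chapter 9]{Laz}, to \cite{JM} for valuations, and to \cite{DK} for semicontinuity.
\begin{itemize}
\item[(S1)] Given finitely many nonzero polynomials, there is a map $\pi$ such that the zeros of their pull-backs and of $\operatorname{Jac}\pi$ lie on a simple normal crossing divisor $\sum E_i$. For divisors formed from these polynomials, being lc or klt at $z$ can be tested on the $E_i$ with $z\in\pi(E_i)$. We call $v$ toroidal if it is given by positive weights on the equations of some of the $E_i$ along a component $W$ of their intersection. It can be computed at any point of $W$, and its centre is $\pi(W)$. The trivial valuation is included. For every $v$ there is a toroidal $v'$ with the same values on the given polynomials, with $\cala(v')\leq\cala(v)$, and whose centre contains that of $v$.
\item[(S2)] We have $v(f)\leq\cala(v)\deg f$. For fixed rational $c_f$, the condition that $\sum c_f\dv f$ be klt at $z$ is Zariski open in $z$ and in the nonzero polynomials $f$ of bounded degree.
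\item[(S3)] The zero set of the multiplier ideal $\calj=\calj(D\cdot\fra^c)$ is the union of the centres of the nontrivial $v$ with $v(D)+cv(\fra)\geq\cala(v)$. Moreover $v(\calj)\geq v(D)+cv(\fra)-\cala(v)$ for all $v$. If $\fra=(h_1,\dots,h_r)$, then $\calj(\fra^c)$ is the sum of the ideals $\calj(\sum c_i\dv h_i)$ over all $c_i\geq0$ with $\sum c_i=c$ (\cite{Ta} and \cite[Corollary 2]{JoM}).
\item[(S4)] (Nadel vanishing.) Let $\fra$ be generated in degree at most $s$, and let $T>\deg D+cs$ be an integer. Then $\calj(D\cdot\fra^c)$ is generated in degree at most $T-1$. If $y$ is an isolated zero of this ideal, there is a polynomial of degree at most $T-d-1$ which is nonzero at $y$ and vanishes at all the other zeros.
\end{itemize}

\section{Admissible filtrations and their energy}\label{sec:energy}
From now on $n$ is a large integer, which will eventually tend to infinity.

\subsection{Admissibility}
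A filtration on $\pol_m$ is a function $u$ obtained by assigning real values $u(f)$ to the elements of a basis $\calb$ and setting $u(\sum a_ff):=\min\{u(f):a_f\neq0\}$, with $u(0)=\infty$. Any basis that describes $u$ in this way is called adapted. Equivalently, $u$ is given by a complete flag in $\pol_m$ and an ordered list of values, and an adapted basis is one that contains a basis of each subspace $\{u\geq c\}$. Any two chains of subspaces have a common adapted basis. In particular, there is always a basis adapted to $u$ and to the degree, that is, to the chain $\pol_0\subset\dots\subset\pol_m$.

\begin{definition}[Admissibility]\label{def:adm}
Let $u=(u_i)$ consist of one or two filtrations, on spaces $\pol_{m_i}$ with adapted bases $\calb_i$. Let $\Delta$ be the set of vectors $w=(w_f)$, indexed by the disjoint union of the $\calb_i$, which are probability vectors on each $\calb_i$. Set
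\begin{equation*}
D_w:=\frac1n\sum_fw_f\dv f,\qquad\langle w,u\rangle:=\sum_i\sum_{f\in\calb_i}w_fu_i(f).
\end{equation*}
We call $u$ admissible at $z\in\C^d$ if $\langle w,u\rangle\leq0$ whenever $w\in\Delta$ and $D_w$ is lc at $z$. The set of these $z$ is denoted by $\Sigma(u)$. A witness for $u$ is a valuation $v$, together with constants $c_i$, such that $u_i\leq v-c_i$ on $\pol_{m_i}$ and $\sum_ic_i=n\cala(v)$.
\end{definition}

Every witness satisfies
\begin{equation}\label{eq:witness}
\langle w,u\rangle\leq n\big(v(D_w)-\cala(v)\big),\qquad w\in\Delta,
\end{equation}
so its centre lies in $\Sigma(u)$. The next lemma gives the converse, which also shows that admissibility does not depend on the adapted bases.

\begin{lemma}\label{lem:adm}
Let $u$ be as in Definition~\ref{def:adm}.
\begin{enumerate}[(i)]
\item $\Sigma(u)$ is the common zero set of polynomials of degree at most $\sum_im_i/n$.
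\item Every irreducible component of $\Sigma(u)$ is the centre of a toroidal witness.
\item If $u$ is a single filtration and $\Sigma(u)\neq\C^d$, there are $c>0$ and an ideal $\calj$ with zero set $\Sigma(u)$ such that $v(\calj)\geq c/n$ whenever $u\leq v-n\cala(v)+c$.
\item Admissibility is a closed condition on the point, the flags and the values in the Euclidean topology. For fixed values it is Zariski closed.
\end{enumerate}
\end{lemma}
\begin{proof}
Every basis contains a polynomial that is nonzero at $z$, so there is $w^z\in\Delta$ with $D_{w^z}=0$ near $z$. Moving $w$ slightly towards $w^z$ turns an lc divisor into a klt one, and being klt is open in $w$ by (S1). Hence $z\notin\Sigma(u)$ if and only if there is a rational $w\in\Delta$ with $\langle w,u\rangle>0$ and $D_w$ klt at $z$.

If $\langle w,u\rangle\leq0$ on all of $\Delta$, then $\Sigma(u)=\C^d$ and the trivial valuation is a witness. Otherwise, for $q\in\N$, let $\fra_q$ be generated by the products $\prod_ff^{qw_f}$ with $w\in\Delta$, $qw$ integral and $\langle w,u\rangle>0$, and let $\Pi_q$ be the convex hull of these $w$. By (S3), the zero set of $\calj_q:=\calj(\fra_q^{1/(qn)})$ consists of the points at which no $D_w$ with $w\in\Pi_q$ is klt. As $q$ runs through the factorials, these algebraic sets decrease and have intersection $\Sigma(u)$. So they equal $\Sigma(u)$ for large $q$. Now (S4) gives (i), and (S3) gives (iii) with $\calj:=\calj_q$ and $2c:=\min_{\Pi_q}\langle w,u\rangle$.

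Let $z\in\Sigma(u)$, and fix a map $\pi$ as in (S1) for the elements of the bases. By (S3) and (S1), for each $q$ there is a toroidal $v$ whose centre contains $z$, with $\cala(v)=1$ and $v(D_w)\geq1$ on $\Pi_q$. The toroidal valuations with $\cala(v)=1$ and centre containing $z$ form a finite union of compact simplices. Passing to a limit, we find one with $v(D_w)\geq1$ for all $w\in\Delta$ such that $\langle w,u\rangle\geq0$. By linear programming duality there is $\kappa\geq0$ with
\begin{equation*}
nv(D_w)-\kappa\langle w,u\rangle\geq n\cala(v),\qquad w\in\Delta.
\end{equation*}
The choice $w=w^z$ shows that $\kappa>0$, so after rescaling $v$ we have $\kappa=1$. Then the numbers $c_i:=\min_{f\in\calb_i}(v(f)-u_i(f))$ have sum at least $n\cala(v)$, and $u_i\leq v-c_i$ on $\pol_{m_i}$. After lowering one of them we have a witness. Thus $\Sigma(u)$ is a union of centres of toroidal witnesses. There are finitely many such centres, which proves (ii).

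Finally, by the first paragraph and (S2), the failure of admissibility is an open condition on the point, the bases and the values, and it is Zariski open for fixed values. It depends on the bases only through the flags, and (iv) follows.
\end{proof}

\subsection{The energy}
Let $\sigma>0$ and $\zeta:=e^{-1/(\sigma n)}$. For a filtration $u$ on $\pol_m$ and a basis $\calb$ adapted to $u$ and to the degree, we define the energy and the mean degree by
\begin{equation*}
\Phi_\sigma(u):=\sum_{f\in\calb}e^{-u(f)}\zeta^{\deg f},\qquad
E_\sigma(u):=\frac{1}{\Phi_\sigma(u)}\sum_{f\in\calb}e^{-u(f)}\zeta^{\deg f}\,\frac{\deg f}{n}.
\end{equation*}
Both are determined by the numbers
\begin{equation*}
G_u(s):=\sum_{f\in\calb\cap\pol_s}e^{-u(f)}=\int_\R e^{-c}\dim\big(\pol_s/(\pol_s\cap\{u\geq c\})\big)\,dc,
\end{equation*}
so they do not depend on $\calb$ and are continuous under uniform convergence of $u$. Note that $G_u(s)$ is the minimum of $\sum e^{-u(f)}$ over all bases of $\pol_s$, and that
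\begin{equation}\label{eq:abel}
\Phi_\sigma(u)=\sum_{s<m}(\zeta^s-\zeta^{s+1})G_u(s)+\zeta^mG_u(m).
\end{equation}
Hence the energy is strictly decreasing in $u$. Since the dimension of an intersection is upper semicontinuous, the energy is also lower semicontinuous in the flag and the values. For fixed values it has a finite range, and its sublevel sets are Zariski closed in the flag variety.

We now fix $m:=\lceil n\log^2n\rceil$ and a set $X\subset\C^d$ of $N\geq1$ points.

\begin{lemma}\label{lem:min}
Among the filtrations on $\pol_m$ that are admissible at all points of $X$ there is one, denoted by $u_\sigma$, of least energy $\Phi_\sigma$. Every minimizing sequence converges to $u_\sigma$ uniformly on $\pol_m\setminus\{0\}$.
\end{lemma}
\begin{proof}
The zero filtration is admissible. A bound on the energy bounds the values from below. A witness satisfies $n\cala(v)\leq-u(1)$, and $u\leq m\cala(v)$ by (S2), so the values are also bounded from above. Existence follows from Lemma~\ref{lem:adm}(iv) and the compactness of the flag variety.

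Let $u$ be admissible on $X$, take a basis $\calb$ adapted to $u$ and $u_\sigma$, and let $\bar u$ have the averaged values on $\calb$. Then $\bar u$ is admissible on $X$ by Definition~\ref{def:adm}, and $\bar u\geq(u+u_\sigma)/2$ everywhere. Using a basis of $\pol_s$ adapted to the restrictions of $u$ and $u_\sigma$, we get $2G_{\bar u}(s)\leq G_u(s)+G_{u_\sigma}(s)$. For $s=m$ we compute the difference on $\calb$. Since $\Phi_\sigma(\bar u)\geq\Phi_\sigma(u_\sigma)$, formula \eqref{eq:abel} yields
\begin{equation*}
\zeta^m\sum_{f\in\calb}\big(e^{-u(f)/2}-e^{-u_\sigma(f)/2}\big)^2\leq\Phi_\sigma(u)-\Phi_\sigma(u_\sigma).
\end{equation*}
The last claim follows because $\sup|u-u_\sigma|$ is attained on $\calb$.
\end{proof}

The following bound on mean degrees will be used twice.

\begin{lemma}\label{lem:lower}
Let $S\subset\C^d$ be an algebraic set of dimension at most $k\leq d$ whose components have total degree at most $b$. Let $I\supset I(S)$ be an ideal, and put $H(s):=\dim\pol_s/(I\cap\pol_s)$ and $H(-1):=0$. Then for every $s_0\geq0$
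\begin{equation*}
\sum_{s=0}^{s_0}\big(H(s)-H(s-1)\big)\,\zeta^s\,\big(s-k\sigma n-(d-k)b\big)\leq0.
\end{equation*}
\end{lemma}
\begin{proof}
Take general coordinates and the graded lexicographic order with $\tau_d>\dots>\tau_1$. Multiplying the equations that (G3) gives for the components of $S$, we find for each $i>k$ an element of $I$ whose leading monomial divides $\tau_i^b$. The exponents $\alpha$ of the standard monomials of $I$ with $|\alpha|\leq s_0$ form a lower set, which has $H(s)-H(s-1)$ elements of degree $s$. Give $\alpha$ the weight $\zeta^{|\alpha|}$. For $i>k$ we have $\alpha_i<b$. For $i\leq k$, conditionally on the other entries, $\alpha_i$ has a truncated geometric distribution, whose mean is at most $\zeta/(1-\zeta)\leq\sigma n$.
\end{proof}

The number of points enters the argument only through the next lemma.

\begin{lemma}\label{lem:integral}
For fixed $R>1$ and $n\to\infty$ we have
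\begin{equation*}
\int_{1/d}^RE_\sigma(u_\sigma)\,\frac{d\sigma}{\sigma^2}\leq\log N+d+d\log d+o(1).
\end{equation*}
\end{lemma}
\begin{proof}
The function $\Psi(\sigma):=\log\Phi_\sigma(u_\sigma)$ is the minimum of the functions $\log\Phi_\sigma(u)$, whose derivatives $E_\sigma(u)/\sigma^2$ lie between $0$ and $m/(n\sigma^2)$. So $\Psi$ is Lipschitz on $[1/d,R]$, and $\Psi'(\sigma)=E_\sigma(u_\sigma)/\sigma^2$ wherever it is differentiable. The integral thus equals $\Psi(R)-\Psi(1/d)$.

The filtration $u:=\min_{x\in X}\ord_x/n-d$ is admissible on $X$, with witnesses $\ord_x/n$. Taking Taylor terms of order $s$ at the $N$ points, we see that the value $s/n-d$ occurs at most $N\binom{s+d-1}{d-1}$ times in an adapted basis. Hence $e^{\Psi(R)}\leq Ne^d(1-e^{-1/n})^{-d}=Ne^dn^d(1+o(1))$.

For $\sigma=1/d$, a witness $v$ and (S2) give $u_\sigma(f)\leq\cala(v)(\deg f-n)$. By $e^{-t}\geq1-t$ and Lemma~\ref{lem:lower} with $S=\C^d$ and $I=0$,
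\begin{equation*}
e^{\Psi(1/d)}\geq\sum_{|\alpha|\leq m}\zeta^{|\alpha|}\big(1-\cala(v)(|\alpha|-n)\big)\geq\sum_{|\alpha|\leq m}\zeta^{|\alpha|}=(n/d)^d(1+o(1)).\qedhere
\end{equation*}
\end{proof}

\section{Estimation of the mean degree}\label{sec:mean}
We now show that a failure of interpolation forces the mean degree to be large at every scale. Throughout this section $p\geq0$ is an integer, and $X$ is a nonempty finite set with the Cayley--Bacharach property: an element of $\pol_p$ that vanishes at all points of $X$ but one also vanishes at the last one. In particular $|X|\geq2$. We fix $\mu\geq\mu(X)$, write
\begin{equation}\label{eq:jr}
p+1=j(\mu-1)+r,\qquad j\in\N_0,\quad0\leq r<\mu-1,
\end{equation}
and assume that $d>j$. Let $q_1=\dots=q_j:=\mu$, $q_{j+1}:=r+1$ and $q_i:=1$ for $j+1<i\leq d$, so that $\sum_iq_i=p+d+1$. Our aim is to bound $E_\sigma(u_\sigma)$ from below by
\begin{equation*}
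F(\sigma):=\sum_{i=1}^d\min(\sigma,q_i).
\end{equation*}

We fix $R>1$ and let $\sigma\in[1/d,R]$. The symbol $O^*(1)$ denotes a quantity bounded by a power of $\log n$ for large $n$, where the power and the threshold for $n$ depend only on $X,d,p,\mu,R$. We write $O^*(n^s)$ for $n^sO^*(1)$. A further parameter $\varepsilon$ will tend to zero while $n$ and $\sigma$ stay fixed, and $o_\varepsilon(1)$ refers to this limit.

\subsection{Two counting lemmas}

\begin{lemma}\label{lem:bm}
Let $k\geq1$, and let $B$ and $C\subset C'$ be finite subsets of $\N_0^k$ with $C+B+\{0,1\}^k\subset C'$ and $|B|\geq\rho^k/k!$, where $\rho>0$. Then
\begin{equation*}
\sum_{\gamma\in C'\setminus C}\left(\frac{|\gamma|}{k}+\frac12\right)\geq\rho\,|C|.
\end{equation*}
\end{lemma}
\begin{proof}
We may assume that $|C|=t^k/k!$ with $t>0$. Let $\widehat C:=\{(\xi,y):\xi\in C+[0,1]^k,\ 0\leq y\leq|\xi|/k\}$, where $|\xi|$ is the sum of the coordinates. Its volume is $\Lambda(C):=\sum_{\gamma\in C}(|\gamma|/k+1/2)$. Among the subsets of the positive orthant of volume $t^k/k!$, the simplex $\{|\xi|\leq t\}$ minimizes the integral of $|\xi|$. Hence $\Lambda(C)\geq t^{k+1}/(k+1)!$, and likewise $\Lambda(B)\geq\rho^{k+1}/(k+1)!$. Since $\widehat C+\widehat B\subset\widehat{C'}$, the Brunn--Minkowski inequality in $\R^{k+1}$ gives
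\begin{equation*}
\Lambda(C')-\Lambda(C)\geq(k+1)\Lambda(C)^{k/(k+1)}\Lambda(B)^{1/(k+1)}\geq\rho\,t^k/k!.\qedhere
\end{equation*}
\end{proof}

Let $Z$ be a variety of dimension $k\geq1$, and fix $\tau$ as in (G3). At a general point $z\in Z$ we can expand $f|_Z\neq0$ in powers of $\tau-\tau(z)$. We denote by $\gamma_z(f)\in\N_0^k$ the least exponent that occurs, comparing first the length and then lexicographically.

\begin{lemma}\label{lem:general}
Let $L\in\N$ and let $(z_1,\dots,z_h)\in Z^h$ be very general. For each $i$, the set
\begin{equation*}
B_i:=\big\{\gamma_{z_i}(f):f\in\pol_{L+\deg Z},\ f|_Z\neq0,\ |\gamma_{z_l}(f)|\geq|\gamma_{z_i}(f)|\text{ for all }l\big\}
\end{equation*}
has at least $L^k\deg Z/(h\,k!)$ elements.
\end{lemma}
\begin{proof}
Order the pairs $(i,\gamma)$ by $|\gamma|$, then by $i$, and then lexicographically. Assign to $f|_Z\neq0$ the least pair at which it has a nonzero Taylor coefficient. By Gaussian elimination exactly $\dim(\pol_{L+\deg Z}|_Z)$ pairs arise, and each of them satisfies $\gamma\in B_i$. So $\sum_i|B_i|\geq L^k\deg Z/k!$ by (G3). For fixed $i$ and $\gamma$, the condition $\gamma\in B_i$ compares the ranks of two matrices whose entries are regular on a dense open subset of $Z^h$. It therefore holds on a dense open set or fails on a dense open set. By symmetry the alternative does not depend on $i$, and thus $B_1=\dots=B_h$ at very general points.
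\end{proof}

\subsection{An auxiliary minimization problem}
Let $\Sigma:=\Sigma(u_\sigma)\supset X$ and $M:=m/n$. By Lemma~\ref{lem:adm}(i) and (G1), the components of $\Sigma$ have total degree at most $M^d=O^*(1)$. On the components of small dimension we work with the points of $X$, and on the others we replace them by the preimage of a fine grid.

\begin{lemma}\label{lem:blocks}
There are $O^*(1)$ blocks $(S_i,Y_i,k_i,\mu_i,T_i)$, numbered by $i\geq1$, with the following properties.
\begin{enumerate}[(i)]
\item $S_i$ is a union of components of $\Sigma$ of dimension at most $k_i\leq d$, and different blocks share no component. The finite set $Y_i\subset S_i$ is nonempty and misses the union $S_i'$ of the components of $\Sigma$ that are not in $S_i$. Moreover $\mu(Y_i)\leq\mu_i$, $T_i$ is an integer, and $|Y_i|,\mu_i,T_i=O^*(1)$.
\item A polynomial of degree at most $T_i-d-1$ that vanishes on $S_i'$ and at all points of $Y_i$ but one also vanishes at the last one.
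\item $T_i-k_i(\mu_i-\sigma)_+\geq F(\sigma)$.
\item A filtration on $\pol_m$ that is admissible on $Y_0:=\bigcup_{i\geq1}Y_i$ is admissible on $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q$ be the least integer larger than $M^{d+1}$ and $R$. Each component $Z$ of dimension $k>j$ forms a block. Take $\tau:Z\to\C^k$ as in (G3), and let $G$ be a general translate of $\{1,\dots,q\}^k$. Over each point of $G$ there are then $\deg Z$ distinct points, none of which lies on another component. Set
\begin{equation*}
S_i:=Z,\qquad Y_i:=Z\cap\tau^{-1}(G),\qquad k_i:=k,\qquad\mu_i:=q,\qquad T_i:=d+k(q-1).
\end{equation*}
We have $\mu(Y_i)\leq q$ by (G2) and Lemma~\ref{lem:density}(ii). Property (ii) follows by applying \eqref{eq:grid} to the trace of the polynomial. The left side of (iii) is $k\sigma+d-k$, which is at least $F(\sigma)$ because $q_{k+1}=\dots=q_d=1$. If a polynomial of degree at most $M$ vanishes on $Y_i$, its norm has degree less than $q$ and vanishes on $G$, so the polynomial vanishes on $Z$. By Lemma~\ref{lem:adm}(i), admissibility on $Y_i$ therefore implies admissibility on $Z$.

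If some points of $X$ lie on no component of dimension larger than $j$, they form the set $Y_i$ of one more block. Here $S_i$ is the union of the components of dimension at most $j$, and $k_i:=j$, $\mu_i:=\mu$, $T_i:=p+d+1$. Since $X\subset Y_i\cup S_i'$, (ii) follows from the Cayley--Bacharach property. The left side of (iii) is $j\min(\sigma,\mu)+q_{j+1}+\dots+q_d\geq F(\sigma)$. Property (iv) is now clear.
\end{proof}

Let $\eta:=1/\log n$ and $\varepsilon>0$. We put $(\sigma_0,m_0,\varepsilon_0):=(\sigma,m,1)$, and for $i\geq1$
\begin{equation*}
\sigma_i:=(\mu_i-\sigma)_++\eta,\qquad m_i:=\lceil\sigma_in\log^2n\rceil,\qquad\varepsilon_i:=\varepsilon.
\end{equation*}
We also write $\zeta_i:=e^{-1/(\sigma_in)}$. For filtrations $u_i$ on $\pol_{m_i}$, we consider the problem
\begin{equation}\label{eq:aux}
\text{minimize}\quad\sum_{i\geq0}\varepsilon_i\Phi_{\sigma_i}(u_i/\varepsilon_i)\quad\text{subject to}\quad Y_i\subset\Sigma(u_0,u_i)\ \text{ for all }i\geq1.
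\end{equation}
A minimizer exists as in Lemma~\ref{lem:min}. Indeed, on a sublevel set the values are bounded from below, and a witness for $(u_0,u_i)$ bounds them from above through $n\cala(v)\leq-u_0(1)-u_i(1)$ and $u_0(f)+u_i(f')\leq(m_0+m_i)\cala(v)$. From now on $(u_i)$ is a minimizer, and $\Phi_i:=\Phi_{\sigma_i}(u_i/\varepsilon_i)$.

For $i\geq1$ and $x\in Y_i$, choose a component $Z_x$ of $\Sigma(u_0,u_i)$ through $x$ and a toroidal witness $(v_x,c_{x,0},c_{x,i})$ with centre $Z_x$. By Lemma~\ref{lem:adm}(i) and (G1) we have $\deg Z_x=O^*(1)$. Since the energy is strictly decreasing, minimality gives
\begin{equation}\label{eq:umin}
u_i=\min_{x\in Y_i}(v_x-c_{x,i})\quad\text{on }\pol_{m_i},\qquad i\geq0.
\end{equation}
We use this formula to extend $u_i$ to all polynomials. Then $u_i\geq u_i(1)$, and the sets $\{u_i\geq c\}$ are ideals.

We call $x\in Y_0$ \emph{isolated} if $Z_x=\{x\}$, and \emph{moving} otherwise. A polynomial $f$ is \emph{pure} if $v_x(f)-c_{x,0}>u_0(f)$ for all moving $x$. For each $c$, the subspace
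\begin{equation*}
U_c:=\{f\in\pol_m:u_0(f)\geq c,\ v_x(f)-c_{x,0}>c\text{ for all moving }x\}
\end{equation*}
of $\pol_m$ lies between $\{u_0>c\}$ and $\{u_0\geq c\}$, so these subspaces refine the chain defined by $u_0$. We fix bases $\calb_i$ adapted to $u_i$ and to the degree, with $\calb_0$ adapted also to the $U_c$, and we put
\begin{equation*}
g_f:=e^{-u_i(f)/\varepsilon_i}\zeta_i^{\deg f},\qquad f\in\calb_i.
\end{equation*}

Keep these bases and vary only the values. The objective of \eqref{eq:aux} is then smooth, with gradient $-(g_f)$ at the minimizer, and by (S1) the constraints are finitely many linear inequalities. Hence there are Lagrange multipliers $\theta_x\geq0$ such that
\begin{equation}\label{eq:kkt}
g_f=\sum_{x\in Y_i}\theta_xw^x_f,\qquad f\in\calb_i,\quad i\geq0.
\end{equation}
Here, for $i\geq1$ and $x\in Y_i$ with $\theta_x>0$, the vector $w^x$ is a probability vector on each of $\calb_0$ and $\calb_i$, the divisor $D^x:=D_{w^x}$ is lc at $x$, and
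\begin{equation}\label{eq:active}
\langle w^x,(u_0,u_i)\rangle=0.
\end{equation}
Summing \eqref{eq:kkt} gives $\Phi_i=\sum_{x\in Y_i}\theta_x$, and thus $\Phi_0=\sum_{i\geq1}\Phi_i$.

\begin{lemma}\label{lem:limit}
As $\varepsilon\to0$ we have $u_0\to u_\sigma$ uniformly on $\pol_m\setminus\{0\}$. For small $\varepsilon$ and $i\geq1$ we have $Z_x\subset S_i$ for all $x\in Y_i$, and
\begin{equation}\label{eq:cost}
\sum_{f\in\calb_i}g_f\deg f\leq\big(k_i\sigma_in+O^*(1)\big)\Phi_i.
\end{equation}
\end{lemma}
\begin{proof}
In this proof the constants $C,c',c''>0$ may depend on $n$ and $\sigma$, but not on $\varepsilon$. The choice $(u_\sigma,0,\dots,0)$ is feasible in \eqref{eq:aux}, so $\Phi_0+\varepsilon\sum_{i\geq1}\Phi_i\leq\Phi_\sigma(u_\sigma)+C\varepsilon$. Let $t\geq0$ be the least number such that $u_i\geq-\varepsilon t$ for all $i\geq1$. Concentrating the second probability vector on a basis element that is nonzero at the given point, we see that $u_0-\varepsilon t$ is admissible on $Y_0$. By Lemma~\ref{lem:blocks}(iv) it is admissible on $X$, so
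\begin{equation*}
\Phi_0\geq e^{-\varepsilon t}\Phi_\sigma(u_\sigma)\geq(1-\varepsilon t)\Phi_\sigma(u_\sigma).
\end{equation*}
It follows that $\sum_{i\geq1}\Phi_i\leq C+t\Phi_\sigma(u_\sigma)$. If $t>0$ the left side is at least $c'e^t$, and hence $t$ stays bounded. So the energy of $u_0-\varepsilon t$ tends to the minimum, and Lemma~\ref{lem:min} gives the convergence.

If $\Sigma=\C^d$, then $S_i=\C^d$ and $I(S_i)=0$. Otherwise let $x\in Y_i$. From $c_{x,i}\leq-u_i(1)\leq\varepsilon t$ we get $u_\sigma\leq v_x-n\cala(v_x)+o_\varepsilon(1)$ on $\pol_m$. So $v_x(\calj)$ is bounded away from zero for the ideal $\calj$ that Lemma~\ref{lem:adm}(iii) attaches to $u_\sigma$. Near $x$ we have $\Sigma=S_i$, so a fixed power of $I(S_i)$ lies in $\calj$ in the local ring at $x$. In both cases $v_x(I(S_i))\geq c''$ for small $\varepsilon$, and in particular $Z_x\subset S_i$.

By \eqref{eq:umin}, the ideal $\{u_i\geq c\}$ thus contains $I(S_i)$ for all $c\leq u_i(1)+c''$. With $K:=k_i\sigma_in+dM^d$ we have
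\begin{equation*}
\sum_{f\in\calb_i}g_f(\deg f-K)=\int_\R\frac{e^{-c/\varepsilon}}{\varepsilon}\sum_{f\in\calb_i,\ u_i(f)<c}\zeta_i^{\deg f}(\deg f-K)\,dc.
\end{equation*}
For $c\leq u_i(1)+c''$ the inner sum is nonpositive by Lemma~\ref{lem:lower}. Since $\Phi_i\geq e^{-u_i(1)/\varepsilon}$, the rest of the integral is at most $m_i\dim(\pol_{m_i})e^{-c''/\varepsilon}\Phi_i$, which is less than $\Phi_i$ for small $\varepsilon$.
\end{proof}

\subsection{Moving points}
The density hypothesis is used to show that the moving points carry almost no weight.

\begin{lemma}\label{lem:moving}
For large $n$ and small $\varepsilon$ we have $\sum_{x\text{ moving}}\theta_x=O^*(n^{-1})\,\Phi_0$.
\end{lemma}
\begin{proof}
For $x\in Y_i$, $i\geq1$, write $k_x:=\dim Z_x$, $\mu_x:=\mu_i$ and $\bar\sigma_x:=\sigma+\sigma_i\geq\mu_x+\eta$. Two different varieties $Z_x,Z_{x'}$ are never contained in one another. Within a block they are components of the same set, and for different blocks this follows from $x\in Z_x\subset S_i$ and Lemma~\ref{lem:blocks}(i).

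\emph{Step 1: indices.} Let $\omega_x\in[0,\infty)^{d-k_x}$ be the vector of weights of $v_x$, padded with zeros. For each $i\geq0$, an $i$-index is a triple $\iota=(x,\beta,\gamma)$ with $x\in Y_i$, $\beta\in\N_0^{d-k_x}$ and $\gamma\in\N_0^{k_x}$. We put
\begin{equation*}
\lambda(\iota):=\omega_x\cdot\beta-c_{x,i},\qquad
\delta(\iota):=\begin{cases}|\gamma|/k_x-n\sigma_i/\bar\sigma_x,&x\text{ moving},\\0,&x\text{ isolated}.\end{cases}
\end{equation*}
We order the $i$-indices lexicographically by $(\lambda,\delta,x,\beta,\gamma)$, for a fixed order of $Y_0$. This is a well-order, because $\lambda$ and $\delta$ take finitely many values below any bound. For fixed $x$ it is a monomial order on $(\beta,\gamma)$.

\emph{Step 2: general points.} Fix a list of values for each filtration. Consider the tuples $(z_x)\in\prod_{x\in Y_0}Z_x$ for which some filtrations with these values satisfy the constraints of \eqref{eq:aux}, with each $x$ replaced by $z_x$, and have objective strictly below the minimum of \eqref{eq:aux}. These tuples form a Zariski closed set, by Lemma~\ref{lem:adm}(iv), the remarks after \eqref{eq:abel}, and the completeness of flag varieties. The set is proper, since it does not contain the tuple $z_x=x$. We choose $(z_x)$ very general. In particular it avoids these sets for all lists taken from the countably many numbers $\lambda(\iota)+t\delta(\iota)$ with $t$ rational.

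Let $\pi_x$ and $W_x$ describe $v_x$ as in (S1). By generic smoothness there is a point of $W_x$ over $z_x$ at which $W_x\to Z_x$ is smooth, and which lies only on those divisors $E_l$ that contain $W_x$. At this point we take regular parameters as follows. The first $d-k_x$ begin with the equations of these divisors, and the last $k_x$ are the pull-backs of $\tau-\tau(z_x)$, where $\tau$ is fixed for the variety $Z_x$ as in Lemma~\ref{lem:general}. The index $(x,\beta,\gamma)$ now labels a Taylor coefficient of $f\circ\pi_x$.

For $f\neq0$ let $\ini(f)$ be the least $i$-index with a nonzero coefficient. By \eqref{eq:umin} we have $u_i(f)=\lambda(\ini f)$. The set $\Gamma_i(s):=\{\ini(f):0\neq f\in\pol_s\}$ has $\dim\pol_s$ elements. For $\iota\in\Gamma_i:=\Gamma_i(m_i)$, let $f_\iota$ be a polynomial of least degree with $\ini(f_\iota)=\iota$, and put
\begin{equation*}
s(\iota):=\deg f_\iota,\qquad g(\iota):=e^{-\lambda(\iota)/\varepsilon_i}\zeta_i^{s(\iota)}.
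\end{equation*}
The $f_\iota$ form a basis adapted to $u_i$ and to the degree, so $\sum_{\iota\in\Gamma_i}g(\iota)=\Phi_i$.

\emph{Step 3: the first variation.} For a small rational $t>0$, let $u_i^t$ be the filtration with values $\lambda(\iota)+t\delta(\iota)$ on the basis $(f_\iota)$. For moving $x$, let $v_x^t$ have the weights $\omega_x$ on the first $d-k_x$ parameters and $t/k_x$ on the others, and let $c_{x,i}^t:=c_{x,i}+tn\sigma_i/\bar\sigma_x$. The Jacobian of $\pi_x$ is a unit times a monomial in the first parameters, so $\cala(v_x^t)=\cala(v_x)+t$, and the two constants attached to $x$ still sum to $n\cala(v_x^t)$. For isolated $x$ we change nothing. In both cases the centre of $v_x^t$ contains $z_x$.

Every index $\iota'$ that occurs in $f_\iota$ satisfies $\iota'\geq\iota$. As $\delta$ is bounded from below and the values of $\lambda$ are discrete, for small $t$ we have $\lambda(\iota')+t\delta(\iota')\geq\lambda(\iota)+t\delta(\iota)$ for all these $\iota'$. This says that $u_i^t\leq v_x^t-c_{x,i}^t$ for $x\in Y_i$. So the filtrations $u_i^t$ satisfy the constraints at the points $z_x$. By Step 2 their objective is at least the minimum, which is its value at $t=0$. Differentiating, we obtain
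\begin{equation}\label{eq:variation}
\sum_{i\geq0}\sum_{\iota\in\Gamma_i}g(\iota)\delta(\iota)\leq0.
\end{equation}

\emph{Step 4: sumsets.} By (G2), for each $x$ there is a polynomial $h_x$ of degree $O^*(1)$ that vanishes on all $Z_{x'}\neq Z_x$ and is nonzero at $z_x$. Let $x$ be moving, $Z:=Z_x$, $k:=k_x$ and $L\in\N$. The points $x'$ with $Z_{x'}=Z$ lie on $Z$ and in one block, so there are at most $\mu_x^k\deg Z$ of them. Lemma~\ref{lem:general}, applied to their points $z_{x'}$, gives a set $B$ of at least $(L/\mu_x)^k/k!$ exponents at $z_x$.

Let $\chi$ be a polynomial of degree less than $|Y_0|$ that is nonzero at $z_x$ and vanishes at the other $z_{x'}$. Multiply the polynomials of Lemma~\ref{lem:general} by $h_x$ and by some of the $k$ factors $(\tau_l-\tau_l(z_x))\chi$. For each $\gamma'\in B+\{0,1\}^k$ we obtain a polynomial $\varphi$ such that
\begin{equation*}
\gamma_{z_x}(\varphi)=\gamma',\qquad|\gamma_{z_{x'}}(\varphi)|\geq|\gamma'|\ \text{ if }Z_{x'}=Z,\qquad v_{x'}(\varphi)>0\ \text{ if }Z_{x'}\neq Z.
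\end{equation*}
Its degree is at most $\ell:=L+b$, where $b=O^*(1)$ is a positive integer, independent of $L$ and $x$, that also bounds all $\deg h_x$. We take $L:=\lceil4b\max_i\mu_i/\eta\rceil$, so that $\ell=O^*(1)$ and $\mu_x\ell/L\leq\mu_x+\eta/4$.

We claim that $\ini(f)=(x,\beta,\gamma)$ implies $\ini(\varphi f)=(x,\beta,\gamma+\gamma')$. If $Z_{x'}=Z$, the terms of weight zero in the expansion of $\varphi$ at $x'$ are those of its restriction to $W_{x'}$, which is the pull-back of $\varphi|_Z$. So the least exponent of $\varphi$ at $x'$ is $(0,\gamma_{z_{x'}}(\varphi))$. For the least index of $f$ at such an $x'$, multiplication by $\varphi$ therefore preserves $\lambda$ and raises $\delta$ by at least $|\gamma'|/k$, with equality at $x$. At all other $x'$ it strictly raises $\lambda$. This proves the claim.

Fix $i$ with $x\in Y_i$, fix $\beta$, and let $C_s:=\{\gamma:(x,\beta,\gamma)\in\Gamma_i(s)\}$. We have shown that $C_s+B+\{0,1\}^k\subset C_{s+\ell}$. Apply Lemma~\ref{lem:bm}, multiply by $\zeta_i^s-\zeta_i^{s+1}$, and sum over $0\leq s\leq m_i-\ell$. This gives
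\begin{equation}\label{eq:slice}
(\zeta_i^{-\ell}-1)\sum_\iota\zeta_i^{s(\iota)}\left(\frac{|\gamma|}{k}+\frac12\right)\geq\frac{L}{\mu_x}\sum_\iota\big(\zeta_i^{s(\iota)}-\zeta_i^{m_i-\ell}\big),
\end{equation}
where $\iota$ runs over the elements of $\Gamma_i$ with the given $x$ and $\beta$. On these $\lambda$ is constant.

\emph{Step 5: the weight of the moving indices.} We have $\zeta_i^{-\ell}-1=(1+O^*(n^{-1}))\,\ell/(\sigma_in)$. Hence, for large $n$,
\begin{equation*}
\frac{L}{\mu_x(\zeta_i^{-\ell}-1)}\geq\frac{n\sigma_i}{\mu_x+\eta/2},\qquad\text{while}\qquad\frac{n\sigma_i}{\mu_x+\eta/2}-\frac{n\sigma_i}{\bar\sigma_x}-\frac12\geq1.
\end{equation*}
Moreover $\zeta_i^{m_i-\ell}$ decays faster than any power of $n$, and $e^{-\lambda(\iota)/\varepsilon_i}\leq e^{-u_i(1)/\varepsilon_i}\leq\Phi_i$, so that
\begin{equation}\label{eq:tail}
\sum_{\iota\in\Gamma_i}e^{-\lambda(\iota)/\varepsilon_i}\zeta_i^{m_i-\ell}\leq n^{-2}\Phi_i.
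\end{equation}
Divide \eqref{eq:slice} by $\zeta_i^{-\ell}-1$, multiply by $e^{-\lambda/\varepsilon_i}$, and sum over $\beta$, over the moving $x$ and over $i$. With \eqref{eq:variation}, \eqref{eq:tail} and $\sum_{i\geq0}\Phi_i=2\Phi_0$ we get
\begin{equation}\label{eq:small}
\sum_{i\geq0}\ \sum_{\iota\in\Gamma_i\text{ at moving points}}g(\iota)\leq\sum_{i\geq0}\sum_{\iota\in\Gamma_i}g(\iota)\delta(\iota)+O^*(n)\,n^{-2}\Phi_0\leq O^*(n^{-1})\,\Phi_0.
\end{equation}

\emph{Step 6: the multipliers.} Let $\iota\in\Gamma_0$ be an index at an isolated point $x$. Then $h_xf_\iota$ is pure, has degree at most $s(\iota)+\ell$, and still has least index $\iota$. For given $c$ and $s\leq m$, those of these products with $\lambda(\iota)=c$ and $s(\iota)\leq s-\ell$ lie in $U_c\cap\pol_s$ and are independent modulo $\{u_0>c\}$. So $\calb_0$ has at least as many pure elements of value $c$ and degree at most $s$. Summing as in \eqref{eq:abel}, and using \eqref{eq:tail} and \eqref{eq:small}, we find
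\begin{equation*}
\sum_{f\in\calb_0\text{ pure}}g_f\geq\zeta_0^\ell\sum_{\substack{\iota\in\Gamma_0\text{ at isolated points}\\ s(\iota)\leq m-\ell}}g(\iota)\geq\big(1-O^*(n^{-1})\big)\Phi_0.
\end{equation*}
Now let $x$ be moving with $\theta_x>0$. Since $D^x$ is lc at $x$, \eqref{eq:active} forces equality in \eqref{eq:witness} for $v_x$ and $w^x$. Hence $u_0(f)=v_x(f)-c_{x,0}$ whenever $f\in\calb_0$ and $w_f^x>0$, and such an $f$ is not pure. By \eqref{eq:kkt}, the sum of these $\theta_x$ is at most the sum of $g_f$ over the elements of $\calb_0$ that are not pure.
\end{proof}

\subsection{Isolated points}
At an isolated point, the vanishing theorem turns the Cayley--Bacharach property into a lower bound on the degree.

\begin{lemma}\label{lem:isolated}
Let $\varepsilon$ be small and $i\geq1$. If $y\in Y_i$ is isolated and $\theta_y\geq\sqrt\varepsilon$, then $\deg D^y\geq T_i-O^*(n^{-1})$.
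\end{lemma}
\begin{proof}
By \eqref{eq:witness} and \eqref{eq:active} we have $v_x(D^y)\geq\cala(v_x)$ for all $x\in Y_i$. These valuations are nontrivial, since $\Sigma(u_0,u_i)$ has an isolated point. By \eqref{eq:kkt} and $te^{-t}\leq1$,
\begin{equation*}
\sum_{f\in\calb_i}w_f^yu_i(f)\leq\theta_y^{-1}\sum_{f\in\calb_i}g_f\,u_i(f)_+\leq\sqrt\varepsilon\,\dim\pol_{m_i}.
\end{equation*}
With \eqref{eq:active} and Lemma~\ref{lem:limit} this gives $\sum_{f\in\calb_0}w_f^yu_\sigma(f)\geq-o_\varepsilon(1)$. For each component $Z$ of $S_i'$, fix a witness $v_Z$ for $u_\sigma$ with centre $Z$. It does not depend on $\varepsilon$, and $v_Z(D^y)\geq\cala(v_Z)-o_\varepsilon(1)$.

By (G2) there is a polynomial $h$ of degree $O^*(1)$ with $h(y)\neq0$ that vanishes on $S_i'$ and on all $Z_x$ with $x\in Y_i\setminus\{y\}$. For $0<t<1$ consider
\begin{equation*}
\calj:=\calj\Big(\big((1-t)D^y+\tfrac1n\dv h\big)\cdot I(\{y\})^{1/n}\Big).
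\end{equation*}
Each of the valuations $v_x$ and $v_Z$ is positive on $h$ or on $I(\{y\})$, and $v_Z(h)\geq v_Z(I(Z))>0$ uniformly in $\varepsilon$. If first $\varepsilon$ and then $t$ are small enough, (S3) shows that $\calj$ vanishes on $Y_i\cup S_i'$. On the other hand $(1-t)D^y$ is klt near $y$, so $y$ is an isolated zero of $\calj$. If $\deg D^y+(\deg h+1)/n<T_i$, then (S4) would give a polynomial excluded by Lemma~\ref{lem:blocks}(ii).
\end{proof}

We can now combine the estimates of this section.

\begin{proposition}\label{prop:mean}
As $n\to\infty$ we have $E_\sigma(u_\sigma)\geq F(\sigma)-o(1)$, uniformly for $\sigma\in[1/d,R]$.
\end{proposition}
\begin{proof}
By \eqref{eq:kkt},
\begin{equation*}
\Phi_0E_\sigma(u_0)=\sum_{x\in Y_0}\theta_x\deg D^x-\frac1n\sum_{i\geq1}\sum_{f\in\calb_i}g_f\deg f.
\end{equation*}
By Lemmas~\ref{lem:moving} and \ref{lem:isolated}, the first sum is at least $\sum_{i\geq1}T_i\Phi_i-O^*(n^{-1})\Phi_0-o_\varepsilon(1)$. The second one is bounded by \eqref{eq:cost}. Lemma~\ref{lem:blocks}(iii) gives $T_i-k_i\sigma_i\geq F(\sigma)-d\eta$, and $\sum_{i\geq1}\Phi_i=\Phi_0$. Therefore
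\begin{equation*}
\Phi_0E_\sigma(u_0)\geq\big(F(\sigma)-d\eta-O^*(n^{-1})\big)\Phi_0-o_\varepsilon(1).
\end{equation*}
As $\varepsilon\to0$, Lemma~\ref{lem:limit} gives $\Phi_0\to\Phi_\sigma(u_\sigma)>0$ and $E_\sigma(u_0)\to E_\sigma(u_\sigma)$. Since $\eta=1/\log n$, the claim follows.
\end{proof}

\section{Sharp degree bounds for unisolvent sets}\label{sec:unisolvent}
Integrating the last estimate shows that interpolation can fail only on large sets.

\begin{proposition}\label{prop:size}
Let $X\subset\C^d$ consist of $N$ points, let $0\leq p<p^*(X)$ and $\mu\geq\mu(X)$, and define $j$ and $r$ by \eqref{eq:jr}. Then
\begin{equation*}
N\geq(r+1)\,\mu^j.
\end{equation*}
\end{proposition}
\begin{proof}
Replace $X$ by a minimal subset whose evaluation functionals are linearly dependent on $\pol_p$. Their relation has no zero coefficient, so $X$ has the Cayley--Bacharach property. By Lemma~\ref{lem:density}(i) we still have $\mu(X)\leq\mu$, and we may enlarge the ambient space so that $d>j$. Combine Lemma~\ref{lem:integral} with Proposition~\ref{prop:mean}, and let first $n$ and then $R$ tend to infinity. We obtain
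\begin{equation*}
\log N+d+d\log d\geq\sum_{i=1}^d\int_{1/d}^\infty\min(\sigma,q_i)\,\frac{d\sigma}{\sigma^2}=\sum_{i=1}^d(\log q_i+\log d+1),
\end{equation*}
that is, $N\geq q_1\cdots q_d=(r+1)\mu^j$.
\end{proof}

To state the result for the kernels, we define for real $N\geq1$ and $\mu>1$
\begin{equation*}
P(N,\mu):=j(\mu-1)+\frac{N}{\mu^j}-1,\qquad j:=\lfloor\log_\mu N\rfloor.
\end{equation*}
For $a=0$ the kernel matrix is singular for every $p$ if a point is zero or two points are proportional. In all other cases we can rescale the points so that they lie on an affine hyperplane that misses the origin. We denote the resulting set of $N$ points by $\widetilde X$.

\begin{theorem}\label{thm:main}
Let $X\subset\R^d$ consist of $N\geq2$ distinct points.
\begin{enumerate}[(i)]
\item If $a>0$ and $\mu\geq\mu(X)$, the kernel matrix of $k_{a,p}$ on $X$ is positive definite for all $p\geq\lfloor P(N,\mu)\rfloor$.
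\item The same holds for $a=0$ if the points are nonzero and pairwise non-proportional, and $\mu\geq\mu(\widetilde X)$.
\item For all integers $d\geq1$, $q\geq2$ and $q\leq N\leq q^d$ there is a set of $N$ points in $\R^d$, of density $q$, on which the kernel matrix is singular for all $a>0$ and all $p<\lfloor P(N,q)\rfloor$.
\end{enumerate}
\end{theorem}
\begin{proof}
The function $P(\cdot,\mu)$ is continuous and increasing, and it takes the value $j(\mu-1)+r$ at $(r+1)\mu^j$ when $0\leq r<\mu-1$. Proposition~\ref{prop:size} with $p=p^*(X)-1$ thus gives $p^*(X)\leq P(N,\mu)$, which is (i). Rescaling the points does not affect the solvability of interpolation by homogeneous polynomials of degree $p$, and these restrict to all polynomials of degree at most $p$ on the hyperplane. So (ii) follows from the same bound for $\widetilde X$.

For (iii), let $j:=\lfloor\log_qN\rfloor$ and $h:=\lfloor N/q^j\rfloor<q$. The grid $\{1,\dots,q\}^d$ contains a grid $G$ with $j$ sides of $q$ points and, if $j<d$, one side of $h$ points, the other sides being single points. If $j=d$, then $h=1$. Since $|G|=hq^j\leq N$, we can choose a set $X$ of $N$ points with $G\subset X\subset\{1,\dots,q\}^d$. It contains $q$ collinear points, so $\mu(X)=q$ by Lemma~\ref{lem:density}(ii). By \eqref{eq:grid} we have $p^*(X)\geq j(q-1)+h-1=\lfloor P(N,q)\rfloor$.
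\end{proof}

In particular the density determines the least usable degree of every point set up to a factor which is at most $\min(d,\log_2N)$. The completion to a unisolvent set in \cite[Theorem 8]{EEMPPS} is also possible in the new range of degrees.

\begin{corollary}\label{cor:two}
Let $X\subset\R^d$ consist of $N\geq2$ points and let $\mu:=\mu(X)$. Then
\begin{equation*}
\mu-1\leq p^*(X)\leq(\mu-1)\frac{\log N}{\log\mu}\leq\min\big(N-1,\ d(\mu-1)\big).
\end{equation*}
If $p\geq\lfloor P(N,\mu)\rfloor$ and $X\subset\Omega\subset\R^d$, where $\Omega$ has nonempty interior, then $X$ is contained in a $\pol_p$-unisolvent subset of $\Omega$.
\end{corollary}
\begin{proof}
The first inequality is Lemma~\ref{lem:density}(iii). If $N=\mu^{j+t}$ with $0\leq t<1$, convexity gives $\mu^t-1\leq t(\mu-1)$, so $P(N,\mu)\leq(j+t)(\mu-1)$. The last inequality holds because $(t-1)/\log t$ is increasing and $\mu\leq N\leq\mu^d$. Finally, the evaluations at the points of $\Omega$ span the dual of $\pol_p$, so the independent evaluations at $X$ can be completed to a basis from among them.
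\end{proof}

\begin{remark}\label{rem:padua}
The density can be smaller than $1/\epsilon(X)$, and than the degree of any equations that cut out a finite superset of $X$. Let $X$ consist of the $N=\nu(\nu-1)/2$ interior Padua points of degree $\nu\geq5$, which are the double points of an irreducible plane curve of degree $\nu+1$ \cite{Padua}. By B\'ezout's theorem every other irreducible curve $V$ contains at most $\frac{\nu+1}{2}\deg V$ of them, and hence $\mu(X)=\sqrt N<\nu/\sqrt2$. Counting multiplicities on the curve itself shows that $1/\epsilon(X)$ and the degree of such equations are both at least $2N/(\nu+1)>\nu-2$.
\end{remark}

\section{Conclusions and perspectives}\label{sec:conclusions}
We have determined the degree that a polynomial kernel needs in order to interpolate on all sets with a given number of points and a given integer density. The answer does not depend on the ambient dimension, subsets of tensor grids are extremal, and the sufficient condition carries over to the homogeneous kernels.

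Some questions are left open. Theorem~\ref{thm:main} holds for every real $\mu\geq\mu(X)$, but we have shown it to be sharp only for integer densities. One may also look for a finer bound that uses a separate density for the varieties of each dimension, with grids of unequal sides as the model. Finally, our argument gives no estimate for the smallest eigenvalue of the kernel matrix. Such an estimate would have to control the points that lie close to a variety, and not only those that lie on it.

\end{document}
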